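# A DIRECT METHOD FOR COMPLEMENTARITY PROBLEMS WHOSE MATRIX IS SPECTRALLY EQUIVALENT TO A STIELTJES MATRIX

Claude

*Autonomous unpublished manuscript*

When a free boundary problem is written as a variational inequality and discretized, the result is typically the following problem: find $u\in K=\{v\in R^n: Gv\ge f\}$ such that

$$(v-u)^T(Au-b)\ge 0\qquad\text{for all } v\in K. \tag{1}$$

For an obstacle problem $K$ is the nonnegative orthant, and (1) is the linear complementarity problem

$$Au\ge b,\qquad u\ge 0,\qquad u^T(Au-b)=0. \tag{2}$$

Zhou [1] gave a polynomial direct method for (2), Algorithm DM, when $A$ is a Stieltjes matrix, that is, symmetric positive definite with nonpositive off-diagonal entries. The method goes back to Chandrasekaran [2]. Finite elements lose the sign condition easily, for instance through higher degree, obtuse angles or anisotropy. What they keep is spectral equivalence to a Stieltjes matrix [3].

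For a symmetric positive semidefinite $B$ put $\|v\|_B^2=v^TBv$. We call a matrix $A$, symmetric or not, *$\kappa$-equivalent to $B$* ($\kappa\ge1$) if

$$v^TAv\ge\|v\|_B^2,\qquad |w^TAv|\le\kappa\|v\|_B\|w\|_B\qquad\text{for all } v,w. \tag{3}$$

Such an $A$ may be full and have entries of both signs.

We prove that spectral equivalence can replace the sign condition. If $A$ is $\kappa$-equivalent to some Stieltjes matrix, which need not be known, then (2) with rational data is solved exactly in $n^{O(1)}\log 2\kappa$ operations. The same holds for solvable problems (1) with polynomially many constraints, each in at most two variables. An operation is an addition, subtraction, multiplication, division or comparison, and rational data are given by numerators and denominators. All intermediate numbers have polynomial length, so the method is strongly polynomial whenever $\log\kappa$ is polynomial in $n$. This covers scalar second order obstacle problems with Lagrange elements of any fixed degree on shape regular meshes, whatever the mesh grading and the coefficient jumps between elements.

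Earlier strongly polynomial methods use an exact algebraic property of the matrix, such as a sign pattern, diagonal dominance, an $n$-step vector or a network structure [2, 4–6]. Interior point methods handle all monotone problems, but their operation count grows with the length of the data [7]. Results of Tardos type [8–10] remove the dependence on the vectors, and [10] also on separable quadratic weights, but they keep the length or a condition number of a matrix. Such condition numbers are already unbounded on $2\times2$ Stieltjes matrices, even after diagonal scaling, while $\kappa=1$ there. The case $A=0$ of (1) with two variables per constraint is a theorem of Dadush, Koh, Natura, Olver and Végh [11]. We know of no earlier strongly polynomial method for (2) under (3), even for symmetric $A$ and $\kappa=2$.

We give two algorithms. The first is a short extension of Algorithm DM, with cost polynomial in $\kappa$. The second treats (1), with cost linear in $\log\kappa$.

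Denote by $v(Z)$ and $A(Z)$ the subvector and the principal submatrix for a subscript set $Z$, by $\mathbf 1$ the vector of ones, and by $\|\cdot\|$ the Euclidean norm. Products and quotients of vectors are taken by components. A Stieltjes matrix $S$ has a nonnegative inverse, and its Schur complements are Stieltjes matrices. With $g=S^{-1}\mathbf 1>0$ we have the identity

$$\|v\|_S^2=\sum_{\{i,j\}}c_{ij}\Big(\frac{v_i}{g_i}-\frac{v_j}{g_j}\Big)^2,\qquad c_{ij}=-s_{ij}g_ig_j,\quad c_{i0}=g_i . \tag{4}$$

The sum is over pairs of distinct subscripts, including an extra subscript $0$ with $v_0/g_0=0$. If $S$ has order at most $n$, there are at most $n^2$ terms, all nonnegative.

Let $A$ be $\kappa$-equivalent to a Stieltjes matrix $B$. Then (2) has a unique solution $u$. Put $P=\{i:u_i>0\}$. Given $P_k\subset P$ with complement $Z$ in $\{1,\dots,n\}$, define $u^{(k)}$ by

$$A(P_k)u^{(k)}(P_k)=b(P_k),\qquad u^{(k)}(Z)=0. \tag{5}$$

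Put $K_k=\{v:v(Z)\ge0\}$, and let $S$ be the Schur complement of $B(P_k)$ in $B$.

**Lemma 1.** (i) *If $(Au^{(k)}-b)(Z)\ge0$, then $u^{(k)}=u$.*

(ii) *Otherwise let $e=u-u^{(k)}$, and suppose $\|v-e\|_B\le\|e\|_B/(3n\kappa)$. Take a largest term in the expression* (4) *for $\|v(Z)\|_S^2$, and name its subscripts so that $v_i/g_i\ge v_j/g_j$. Then $i\in P\setminus P_k$.*

*Proof.* Problem (1) with $K=K_k$ has a unique solution. It is $u$, because $Au-b$ vanishes on $P_k$. In case (i), $u^{(k)}$ is also a solution.

In case (ii) we have $e\ne0$, $e(Z)=u(Z)$ and $(Ae)(P_k)=0$. Let $\tilde e$ be the extension of $u(Z)$ with least $B$-norm. This norm is $\rho=\|u(Z)\|_S$, and

$$\|e\|_B^2\le e^TAe=\tilde e^TAe\le\kappa\rho\|e\|_B .$$

Hence $\rho>0$ and $\|v(Z)-u(Z)\|_S\le\|v-e\|_B\le\rho/(3n)$. It follows that $\|v(Z)\|_S\ge2\rho/3$, so

$$\sqrt{c_{ij}}\,(v_i/g_i-v_j/g_j)\ge 2\rho/(3n).$$

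By (4), replacing $v$ by $u$ changes the left side by at most $\rho/(3n)$. Thus $u_i/g_i>u_j/g_j\ge0$, which gives $i\ne0$ and $u_i>0$. ∎

So a rough approximation to the remaining error identifies a new subscript of $P$ with certainty. Fixing a variable from an approximation is Tardos's principle [8]. Here no condition number enters, because we test a difference in (4) instead of a component. The approximation comes from the contraction of Lions and Stampacchia [12]. We may take $\kappa$ to be an integer.

**Algorithm PDM.** Start from $P_0=\emptyset$, or from any known subset of $P$.

(a) Solve (5). If $(Au^{(k)}-b)(Z)\ge0$, output $u^{(k)}$.

(b) Starting from $v=0$, repeat $2\kappa^2\lceil\log_2(3n\kappa)\rceil$ times

$$v\leftarrow\arg\min_{w\in K_k}\Big\{\tfrac12\|w-v\|_B^2+\kappa^{-2}w^T\big(A(u^{(k)}+v)-b\big)\Big\}. \tag{6}$$

After $w(P_k)$ is eliminated, (6) is a problem (2) with the Stieltjes matrix $S$. Solve it by Algorithm DM.

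(c) Choose $i$ as in Lemma 1, put $P_{k+1}=P_k\cup\{i\}$, and return to (a).

**Theorem 1.** *Let $A$ be $\kappa$-equivalent to a Stieltjes matrix $B$. Given $A,b,B,\kappa$, Algorithm* PDM *solves* (2) *in $O(\kappa^2n^4\log 2n\kappa)$ operations. If only $A$ and $b$ are given, the same holds with $4n^{5/2}\kappa$ in place of $\kappa$. For rational data, all numbers have length polynomial in $\kappa$ and the input length.*

The second assertion rests on an explicit, nearly optimal choice of $B$. (Recovery of Laplacian preconditioners by semidefinite programming is studied in [13].) Let $n\ge2$, $H=(A+A^T)/2$ and $X=H^{-1}$. For $i<j$ let $B_{ij}$ be the $n\times n$ matrix that has the block

$$\begin{pmatrix}x_{ii}&\max(x_{ij},0)\\ \max(x_{ij},0)&x_{jj}\end{pmatrix}^{-1}$$

in rows and columns $i,j$, and zeros elsewhere.

**Lemma 2.** *If $A$ is $\kappa$-equivalent to some Stieltjes matrix $B$, then it is $2n^2\kappa$-equivalent to the Stieltjes matrix $B'=n^{-2}\sum_{i<j}B_{ij}$.*

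*Proof.* Each block is a Stieltjes matrix, hence so is $B'$. If $x_{ij}\ge0$, the block is a Schur complement of $H$, so $B_{ij}\preceq H$. Otherwise $v^TB_{ij}v=v_i^2/x_{ii}+v_j^2/x_{jj}\le2v^THv$. Therefore $B'\preceq H$.

By (4), $B=\sum_{i<j}C_{ij}$, where $C_{ij}$ is positive semidefinite, is supported on rows and columns $i,j$, and has a nonpositive off-diagonal entry. Since $C_{ij}\preceq H$ and its rank is at most two, $\operatorname{tr}(C_{ij}X)\le2$. Replacing a negative $x_{ij}$ by zero does not increase this trace. Hence $C_{ij}\preceq2B_{ij}$ and $B\preceq2n^2B'$. ∎

*Proof of Theorem 1.* By (3), the $B$-norm of $I-\kappa^{-2}B^{-1}A$ is at most $(1-\kappa^{-2})^{1/2}$. Projection onto $K_k$ is nonexpansive in this norm. So (6) is a contraction with that factor, and its fixed point is $u-u^{(k)}$. Step (b) therefore reaches the accuracy required in Lemma 1, and the algorithm outputs $u$ after at most $n$ enlargements of $P_k$.

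Algorithm DM costs $O(n^3)$ operations when its triangular factors are extended from one step to the next. This gives the operation count. Each step (6) applies to $v$ an affine map with coefficients of polynomial length, and $v$ is reset to zero for each $k$. This gives the bound on lengths.

If $B$ is unknown, use $B'$. The number $\operatorname{tr}(B'^{-1}A^TB'^{-1}A)$ lies between $1$ and $n$ times the square of the best constant in (3) for $B'$. The least power of two whose square is at least this trace is therefore an admissible constant, and it is at most $4n^{5/2}\kappa$. ∎

We turn to (1) and to the logarithmic bound. Let $G$ have $m-n$ rows. Assume that the data are rational, that $v^TAv\ge0$ for all $v$, and that (1) has a solution. A vector $u$ solves (1) exactly when, for some $\lambda$,

$$Au-b=G^T\lambda,\qquad \lambda\ge0,\qquad Gu\ge f,\qquad\lambda^T(Gu-f)=0 .$$

By Cramer's rule some such pair has all components smaller in modulus than $\Omega=2\,m!\,\Pi^m$, where $\Pi$ is the product of $(1+|\text{numerator}|)\cdot\text{denominator}$ over all the data. Put $x=u+\Omega\mathbf 1$ and $y=(x,\lambda)$, and consider

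$$s=My+q\ge0,\quad y\ge0,\quad y^Ts=0,\qquad M=\begin{pmatrix}A&-G^T\\G&0\end{pmatrix},\quad q=-\begin{pmatrix}b+\Omega A\mathbf 1\\ f+\Omega G\mathbf 1\end{pmatrix}. \tag{7}$$

This problem has a solution $(y^*,s^*)$ with $x^*>0$ and $y^*\le2\Omega\mathbf 1$. For any solution $(y,s)$, the inequality $(y-y^*)^T(s-s^*)\ge0$ forces $s^Ty^*=0$. So the first $n$ components of $s$ vanish, and $y$ yields a solution of (1).

Divide $y$ by $2\Omega$ and $s$ by $1+2\Omega\sum|M_{ij}|+\sum|q_i|$. In $M$ this multiplies $A$ and $G$ by a common positive number. Keeping the same letters, we now have $|M_{ij}|\le1$ and $y^*,s^*\le\mathbf 1$.

Let $r=\mathbf 1-M\mathbf 1-q$ and

$$W=\{z=(y,s,z_\tau,z_\theta)\in R^{2m+2}:\ s=My+z_\tau q+z_\theta r\}.$$

Denote by $I_0$ the first $2m$ subscripts. Every subscript $i$ has a *partner* $\bar i$: corresponding components of $y$ and $s$ are partners, and so are $\tau$ and $\theta$. The space $W$ contains $\mathbf 1$ and $z^*=(y^*,s^*,1,0)$.

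A *scale* is a positive vector $d=(d_y,d_s,d_\tau,d_\theta)$ with $d_id_{\bar i}=1$ for all $i$ and $d_\tau\ge1$. We write $t=d_\tau$. A scale is *$\delta$-centered* if there is a *witness* $z\in W$ with

$$z_\tau=t,\qquad z_\theta=1/t,\qquad\|z/d-\mathbf 1\|\le\delta .$$

A *basis* is a set $J\supset\{\tau,\theta\}$ of $m+2$ subscripts whose coordinates parametrize $W$. Its tableau $T$ is defined by $z_i=\sum_{j\in J}T_{ij}z_j$ for $i\notin J$ and $z\in W$. For a positive vector $d$ put $T_{ij}(d)=T_{ij}d_j/d_i$. Fix

$$\varepsilon=\frac1{4m},\qquad\eta=\frac{\varepsilon}{16m^2}.$$

The idea is that being centered depends only on the scaled tableau $T(d)$. We may therefore increase $t$ as far as possible while keeping $T(d)$ almost unchanged, and this is a shortest path problem. Only the squares $d_i^2$ are stored, so no square root is taken.

**Algorithm SDM.** Start from $d=\mathbf 1$, with $J$ consisting of $\tau,\theta$ and the subscripts of $y$.

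(a) Define $\xi$ by

$$\big(M+\operatorname{diag}(d_s^2)\big)y=2d_s-tq-r/t,\qquad \xi=y/d_y-\mathbf 1. \tag{8}$$

Compute a rational $\tilde\xi$ with $|\tilde\xi_i-\xi_i|\le\eta$. Multiply $d_y$ and divide $d_s$ by $\mathbf 1+\tilde\xi$.

(b) While $|T_{ij}(d)|>2$ for some $i\notin J$ and $j\in J\cap I_0$, replace $j$ by $i$ in $J$.

(c) For $T_{ij}\ne0$ put $k_{ij}=\lfloor|T_{ij}(d)|/\eta\rfloor$, and consider the following conditions on a positive vector $\omega$:

$$k_{ij}\eta\le|T_{ij}|\,\omega_j/\omega_i\le(k_{ij}+1)\eta. \tag{9}$$

Each nontrivial condition has the form $\omega_b\le c\,\omega_a$. Represent it by an arc $a\to b$ of weight $c$, and add the mirror arc $\bar b\to\bar a$ of the same weight. Let $\pi(a,b)$ be the least product of weights on a path from $a$ to $b$, with $\pi(a,a)=1$, and with $\pi(a,b)=\infty$ if there is no path.

If $\pi(\theta,\tau)=\infty$, put $\omega_b=\min_a\pi(a,b)$ and $U=\{a:\pi(a,\tau)<\infty\}$. Take the $z\in W$ with $z_j=\omega_j$ on $J\cap U$ and $z_j=0$ on $J\setminus U$. Output the $y$ and $s$ parts of $z/z_\tau$.

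Otherwise add an arc $\tau\to\theta$ of weight $1/\pi(\theta,\tau)$, compute $\omega_b=\min_a\pi(a,b)$ in the enlarged graph, and set $d_i^2=\omega_i/\omega_{\bar i}$ for all $i$.

(d) Multiply $d_\tau$ and divide $d_\theta$ by $1+\eta$. Return to (a).

**Theorem 2.** *Suppose* (1) *has rational data and a solution, and $G$ has $m-n$ rows. Let $A$ be $\kappa$-equivalent to $R^TR$ for some real matrix $R$. Then Algorithm* SDM, *given only $A,b,G,f$, finds an exact solution in*

(i) *$m^{O(1)}\log2\kappa$ operations, if every row of $G$ and of $R$ has at most two nonzero entries;*

(ii) *$m^{O(1)}\log2\kappa\Delta$ operations, if every row of $G$ and of $R$ is a real multiple of an integer vector with entries of modulus at most $\Delta$, where $\Delta\ge1$.*

*All numbers that occur have length polynomial in the input length.*

By (4), every Stieltjes matrix has a factor $R$ as in (i). So does every symmetric diagonally dominant matrix with nonnegative diagonal.

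Several ingredients of the proof have known sources. Iterates with $d_id_{\bar i}=1$ are used in log-domain interior point methods [14], and the exchange rule (b) is Knuth's [15]. The division of a central path into short curved and long straight parts is due to Vavasis and Ye [16]. Lemma 7 adapts the max central path of [17], and shows that spectral equivalence changes it only by a factor polynomial in $m$ and $\kappa$. Lemma 8 uses Shostak's walk inequalities [18] and the classification of walks by bottleneck arcs from [11].

For $t\ge1$ put $\hat z=tz^*+(\mathbf 1-z^*)/t=(\hat y,\hat s,t,1/t)$. Both summands are nonnegative vectors of $W$. Since $0\le z^*\le\mathbf 1$ and $z_i^*z_{\bar i}^*=0$,

$$\hat z_i\hat z_{\bar i}\le1,\qquad \max(tz_i^*,1/t)\le\hat z_i\le2\max(tz_i^*,1/t). \tag{10}$$

**Lemma 3.** *If $d$ is $\varepsilon$-centered with witness $z=(y,s,t,1/t)$, then*

$$\hat y^Ts+\hat s^Ty+(y-\hat y)^TM(y-\hat y)\le3m,\qquad \sum_{i\in I_0}\hat z_i/d_i\le4m. \tag{11}$$

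*Proof.* As $s-\hat s=M(y-\hat y)$, the first expression equals $y^Ts+\hat y^T\hat s\le\frac{25}{16}m+m$. The second inequality follows from the first, because $z_{\bar i}\ge\frac34d_{\bar i}=3/(4d_i)$. ∎

Fix a matrix whose columns form a basis of the space $W$. For any set $J'$ of $m+2$ subscripts, let $V_{J'}(d)$ be the modulus of its minor on the rows $J'$, divided by $\prod_{j\in J'}d_j$. If $J$ is a basis, then $V_{J'}(d)/V_J(d)$ is the modulus of a minor of $T(d)$. For $J'=J-j+i$ this ratio is $|T_{ij}(d)|$.

**Lemma 4.** *The scale is $\varepsilon$-centered throughout Algorithm* SDM. *On entry to step* (c) *it is $\varepsilon/2$-centered, and*

$$V_{J'}(d)\le(8m^2)^mV_J(d)\qquad\text{for all } J'. \tag{12}$$

*If step* (c) *does not stop, it produces a scale with the largest $t$ among all scales satisfying* (9). *A pass through* (a)–(d) *takes $m^{O(1)}$ operations on numbers of polynomial length.*

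*Proof.* We show by induction that on entry to (a) the scale is $\varepsilon$-centered and $|T_{ij}(d)|\le2+\eta$ for $j\in J\cap I_0$. This holds initially, with witness $\mathbf 1$.

*Step* (a). Let $d(\mathbf 1+e)$ be a witness. By (8), the vector $z^+=(d_y(\mathbf 1+\xi),d_s(\mathbf 1-\xi),t,1/t)$ lies in $W$. Monotonicity of $M$ gives $(\xi-e_y)^T(-\xi-e_s)\ge0$, that is,

$$\|2\xi-(e_y-e_s)\|\le\|e_y+e_s\|.$$

Hence $\|\xi\|\le\|e\|\le\varepsilon$. Relative to the new scale, $z^+$ has the deviations

$$(\xi-\tilde\xi)/(\mathbf 1+\tilde\xi)\qquad\text{and}\qquad(\tilde\xi-\xi)(\mathbf 1-\xi)-\xi^2 .$$

Since $\|\tilde\xi-\xi\|\le\varepsilon/16$, their joint norm is at most $3\varepsilon/16+\varepsilon^2\le\varepsilon/2$. Also $|\tilde\xi_i|\le17/64$, so afterwards $|T_{ij}(d)|\le4$ for $j\in J\cap I_0$.

To compute $\tilde\xi$, put $D=\operatorname{diag}(d_s)$ and $Y=(M+D^2)^{-1}$. The matrix $Y$ is rational, and

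$$\mathbf 1+\xi=2DYD\mathbf 1-tDYq-DYr/t .$$

Each component is thus a sum of $m+2$ terms whose signs and squares are computable. These terms are bounded. Indeed $DYD=(I+D^{-1}MD^{-1})^{-1}$ has norm at most one, and $q=s^*-My^*$ gives

$$tDYq=DYD\,(ts^*/d_s+ty^*/d_y)-ty^*/d_y .$$

By (11) this vector has norm at most $8m$. The same argument with $(\mathbf 1-z^*)/t$ in place of $tz^*$ bounds $DYr/t$. So $O(\log2m)$ bisection steps, comparing squares, find each term to within $\eta/(m+2)$.

*Step* (b). Every exchange at least doubles $V_J(d)$, and the total increase is at most a factor $(4m)^m$. There are therefore $O(m\log2m)$ exchanges. Afterwards, insert $tz^*$ and $(\mathbf 1-z^*)/t$ into the tableau equations. By (11) we get $|T_{i\tau}(d)|,|T_{i\theta}(d)|\le8m$. This proves (12), and shows that the $k_{ij}$ can also be found by bisection.

*Step* (c). A scale satisfying (9) also satisfies the mirror conditions, so it has $t^2=d_\tau/d_\theta\le\pi(\theta,\tau)$. The current scale is such a scale. Hence no cycle has product less than one, the added arc creates no such cycle, and the Floyd–Warshall method computes $\pi$.

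The vector $\omega$ satisfies the conditions of all arcs, so $\omega_\tau/\omega_\theta=\pi(\theta,\tau)$. Let $d'$ be the new scale. For an arc $a\to b$ of weight $c$ coming from (9),

$$(d'_b/d'_a)^2=(\omega_b/\omega_a)(\omega_{\bar a}/\omega_{\bar b})\le c^2 .$$

Thus $d'$ satisfies (9) and has the largest possible $t$. In particular $|T_{ij}(d')-T_{ij}(d)|\le\eta$.

Let $z=d(\mathbf 1+e)$ be a witness with $\|e\|\le\varepsilon/2$. Define $z'\in W$ by $z'_j=d'_j(1+e_j)$ for $j\in J$. For $i\notin J$,

$$|z_i'/d_i'-z_i/d_i|\le\tfrac98(m+2)\eta\le4m\eta .$$

Hence $d'$ is $3\varepsilon/4$-centered.

*Step* (d). Add $\eta tz^*-\frac{\eta}{1+\eta}(\mathbf 1-z^*)/t$ to the witness. Its last two components become those of the new scale. By (11), the relative change in the other components has norm at most $4m\eta\le\varepsilon/4$. The columns of $T(d)$ in $I_0$ do not change. This completes the induction.

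Finally, every arc weight coming from (9) is a quotient of a tableau entry and a rational number of length $O(\log 2m)$. After (c), each $d_i^2$ is a product of $O(m)$ such weights or their reciprocals. Its length is polynomial and does not depend on the number of earlier passes. The linear algebra is done by fraction-free elimination. ∎

**Lemma 5.** *If Algorithm* SDM *stops, its output solves* (7).

*Proof.* We have $\tau\in U$ and $\theta\notin U$. If both $i$ and $\bar i$ were in $U$, the mirror of a path from $\bar i$ to $\tau$ would lead from $\theta$ to $i$, and then $\theta\in U$. So $U$ contains no pair of partners. It remains to show that $z$ is positive on $U$ and zero elsewhere, and only $i\notin J$ needs proof.

Let $i\notin U$. A nonzero $T_{ij}$ gives an arc $i\to j$, so $j\notin U$. Hence $z_i=0$.

Let $i\in U$. If $j\in J\setminus U$, there is no arc $j\to i$, so $|T_{ij}(d)|<\eta$. Since $\omega$ satisfies (9),

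$$z_i/\omega_i=\sum_{j\in J\cap U}T_{ij}(\omega)\ge\sum_{j\in J}T_{ij}(d)-(m+2)\eta .$$

For a witness $d(\mathbf 1+e)$ with $\|e\|\le\varepsilon/2$, the last sum is $1+e_i-\sum_jT_{ij}(d)e_j\ge1-2\|e\|_1>1/2$. Hence $z_i>0$. ∎

By a *monomial* we mean a function $ct^p$ with $c>0$ and $p\in\{-1,0,1\}$.

**Lemma 6.** *Let $d^\circ(t)=(c_it^{p_i})$ be a scale whose components are monomials, with $d^\circ_\tau(t)=t$, and let $\Lambda\ge1$. Suppose that every $\varepsilon$-centered scale with $t$ in a given interval satisfies $|\ln(d_i/d_i^\circ(t))|\le\Lambda$ for all $i$. Then at most $m^{O(1)}\Lambda$ passes enter step* (c) *with $t$ in this interval, even if the interval is unbounded.*

*Proof.* Put $\sigma=\ln t$. For each set $J'$ with nonzero minor, $\varphi_{J'}(\sigma)=\ln V_{J'}(d^\circ(t))$ is an affine function with the integer slope $-\sum_{j\in J'}p_j$. The maximum $\varphi$ of these functions is convex and has at most $2m+4$ kinks on the real line. Let

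$$E_0=m\ln(8m^2)+2(m+2)\Lambda,\qquad E=E_0+2\Lambda+\ln(1/\eta)+1 .$$

Call $\sigma$ *quiet* if its distance from every kink is at least $E$. At a quiet point, each $\varphi_{J'}$ whose slope differs from that of $\varphi$ is at most $\varphi-E$.

Suppose step (c) is entered with scale $d$ and basis $J$ at a quiet $\sigma$, with $t$ in the given interval. By (12), $\varphi_J(\sigma)\ge\varphi(\sigma)-E_0$. So $\varphi_J$ has the slope of $\varphi$, and the same inequality holds at every $\sigma'\ge\sigma$ in the same component of the quiet set. Consider the scale $d_i'=d_i\exp(p_i(\sigma'-\sigma))$.

If $p_i=p_j$, then $T_{ij}(d')=T_{ij}(d)$. If $p_i\ne p_j$ and $T_{ij}\ne0$, then $\varphi_{J-j+i}$ has a different slope, and

$$|T_{ij}(d')|\le\exp\big(2\Lambda+\varphi_{J-j+i}(\sigma')-\varphi_J(\sigma')\big)\le\exp(2\Lambda+E_0-E)<\eta .$$

This includes the case $\sigma'=\sigma$, so $k_{ij}=0$. Thus $d'$ satisfies (9). By Lemma 4 the pass either stops or leaves this component for good, and it must stop if the component is unbounded to the right.

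So at most $2m+5$ passes occur at quiet points. The other points are covered by $2m+4$ intervals of length $2E$, and every pass increases $\sigma$ by at least $\eta/2$. They account for at most $(2m+4)(4E/\eta+1)$ passes. ∎

We now use the hypotheses of Theorem 2, which are unaffected by the normalization of (7). By Carathéodory's theorem, after rescaling and deleting rows, we may assume that $R$ has at most $n^2$ rows. Let $C$ be the $m\times n$ matrix formed by the rows of $I$ and of $G$.

For $z\in W$ write $y=(x,\lambda)$ and $s=(s_x,s_\lambda)$, and put $\alpha=(x,s_\lambda)$ and $\beta=(s_x,\lambda)$. Then $\alpha_i$ and $\beta_i$ are partners. Define $\hat\alpha,\hat\beta$ from $\hat z$ in the same way, and let

$$Q(t)=\{v\in R^n:\ -\hat\alpha\le Cv\le\mathbf 1/\hat\beta,\ \ \|Rv\|_\infty\le1\},\qquad h_i(t)=\max_{v\in Q(t)}(Cv)_i .$$

The constraint matrix of $Q(t)$ involves only $C$ and $R$, not $A$.

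**Lemma 7.** *For a witness of an $\varepsilon$-centered scale, $\alpha_i$ is within a factor $11\kappa m^{3/2}$ of $\hat\alpha_i+h_i(t)$.*

*Proof.* Put $w=x-\hat x$. Then $\alpha-\hat\alpha=Cw$ and $C^T(\beta-\hat\beta)=Aw$. By (11) and (3),

$$\alpha^T\hat\beta+\hat\alpha^T\beta+\|Rw\|^2\le3m .$$

Hence $w/(3m)\in Q(t)$, and $\alpha_i\le\hat\alpha_i+3mh_i(t)$.

Conversely, for $v\in Q(t)$ the vector $\hat\alpha+Cv$ is nonnegative, and

$$\beta^T(\hat\alpha+Cv)=\beta^T\hat\alpha+\hat\beta^TCv+v^TAw\le3m+m+\kappa n\sqrt{3m}\le6\kappa m^{3/2}.$$

Thus $\beta_i(\hat\alpha_i+h_i(t))\le6\kappa m^{3/2}$. Since $\alpha_i\beta_i\ge9/16$, the lower bound follows. ∎

**Lemma 8.** *Let $F_1,\dots,F_L$ be nonzero row vectors of length $n$, let $c$ be one of them, and let $\mu_1,\dots,\mu_L$ be monomials. Put*

$$h(t)=\max\{cv:\ F_kv\le\mu_k(t),\ k=1,\dots,L\}.$$

*Suppose the rows satisfy condition* (i) *or* (ii) *of Theorem 2. Then there is a function, formed by maxima and minima from a set of $(L+n)^{O(1)}$ monomials, that approximates $h(t)$ for all $t>0$. The factor of approximation is $3n$ in case* (i) *and $n\cdot n!\,\Delta^n$ in case* (ii).

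*Proof.* By duality, $h(t)$ is the minimum of $\sum\nu_k\mu_k(t)$ over the vectors $\nu\ge0$ that satisfy $\sum\nu_kF_k=c$ and are supported on linearly independent rows.

In case (ii), scale the rows to be integer vectors. By Cramer's rule the nonzero $\nu_k$ lie between $(n!\Delta^n)^{-1}$ and $n!\Delta^n$. So $\min_\nu\max_{\nu_k>0}\mu_k(t)$ is the required function.

Case (i) takes four steps.

*Walks.* Call the $2n$ forms $\pm v_a$ *literals*. A constraint in two variables can be written in two ways as $\ell\le\gamma\ell'+\rho t^p$, with literals $\ell,\ell'$ and $\gamma,\rho>0$. Each way gives an arc $\ell'\to\ell$ with gain $\gamma$, coefficient $\rho$ and exponent $p$.

Let $\Gamma$ be a walk of $l\le n$ arcs from $\ell_0$ to $\ell_1$, whose $j$-th arc has coefficient $\rho_j$ and exponent $p_j$. For $0\le j\le l$, let $g_j(\Gamma)$ be the product of the gains after position $j$. The constraints along $\Gamma$ imply

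$$\ell_1-g_0(\Gamma)\,\ell_0\le\psi_\Gamma(t):=\sum_{j=1}^l\rho_j\,g_j(\Gamma)\,t^{p_j}. \tag{13}$$

The same constraints in reverse order form a walk from $-\ell_1$ to $-\ell_0$, whose inequality is (13) divided by $g_0(\Gamma)$.

The *profile* of $\Gamma$ consists of four numbers: $g_0(\Gamma)$ and, for each exponent, the largest $\rho_jg_j(\Gamma)$ among the arcs with that exponent (zero if there is none). The *signature* records, for each exponent that occurs, one position where this maximum is attained and the arc at that position. Fix $\ell_0,\ell_1$ and $l$, and call a walk *minimal* if its profile is minimal in the componentwise order among the walks with these data.

*Minimal walks with the same signature have the same profile.* Let $\Gamma,\Gamma'$ be two such walks. Mark the positions $0$, $l$ and those in the signature. After a marked position both walks are at the same literal. Put $\zeta_j=g_j(\Gamma)/g_j(\Gamma')$, and choose a marked $j$ with the largest $\zeta_j$. Each nonzero entry of the profile of $\Gamma$ is the corresponding entry for $\Gamma'$ times the value of $\zeta$ at a marked position. So the profile of $\Gamma$ is at most $\zeta_j$ times that of $\Gamma'$.

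Now follow $\Gamma$ up to position $j$ and $\Gamma'$ afterwards. In this walk, $g_0$ and the terms at positions up to $j$ are those of $\Gamma$ divided by $\zeta_j$. The later terms are those of $\Gamma'$. Its profile is therefore at most that of $\Gamma'$, and by minimality they are equal. Comparing $g_0$ gives $\zeta_0=\zeta_j$.

Thus $\zeta_0$ is the largest of the marked ratios. By symmetry it is also the smallest. All marked ratios then equal $\zeta_l=1$, which proves the claim.

*A short list of inequalities.* For every $\ell_0,\ell_1,l$ choose one walk for each minimal profile. By the claim there are at most $(2Ln+1)^3$ of them. Let $\mathcal E$ consist of their inequalities (13) and of the constraints in one variable. Then $|\mathcal E|=(L+n)^{O(1)}$.

Let $\Gamma$ be any walk with at most $n$ arcs, and write $g=g_0(\Gamma)$ and $\psi=\psi_\Gamma(t)$. Some chosen walks have profiles at most those of $\Gamma$ and of its reverse. These two members of $\mathcal E$ imply

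$$\ell_1\le g'\ell_0+n\psi,\qquad -\ell_0\le g''(-\ell_1)+n\psi/g,$$

where $0<g'\le g$ and $0<g''\le1/g$. If $\ell_0\ge0$, the first inequality gives $\ell_1-g\ell_0\le n\psi$. If $\ell_1\le0$, the second gives the same. If $\ell_0<0<\ell_1$, they give $\ell_1\le n\psi$ and $-g\ell_0\le n\psi$. In all cases (13) holds with its right side multiplied by $2n$.

*Eight members suffice.* Fix $t$ and an optimal $\nu$ with independent support. Regard the supporting rows as edges on the variables that occur in them, a row in one variable being a loop of degree two. There are at most as many edges as vertices, so $\sum(\deg-2)\le0$.

Call a vertex *special* if it occurs in $c$ or has degree at least three. Any other vertex lies on exactly two edges, which are not loops and which cancel there in $\sum\nu_kF_k$. At most two vertices occur in $c$, and each has degree at least one. It follows that there are at most four special vertices, of total degree at most eight. A cycle without special vertices would contradict independence.

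Cutting at the special vertices therefore leaves at most four chains. The combination of the constraints on a chain, with weights $\nu_k$, is a positive multiple of a one-variable constraint or of an inequality (13). Consequently at most eight members of $\mathcal E$ imply $cv\le2nh(t)$.

Consider all representations of $c$ as a nonnegative combination of at most eight linearly independent left sides from $\mathcal E$. There are $(L+n)^{O(1)}$ of them, and they do not depend on $t$. Each has a right side that is a sum of at most three monomials and is at least $h(t)$. By the preceding paragraph and duality, the least of these right sides is at most $2nh(t)$. Replacing each sum by its largest term completes the proof. ∎

*Proof of Theorem 2.* By (10), $[1,\infty)$ splits into at most $m+1$ intervals on each of which every right side defining $Q(t)$ is within a factor two of a monomial. Replacing the right sides by these monomials changes each $h_i$ by at most a factor two. Apply Lemma 8 to the nonzero rows of $\pm C$ and $\pm R$. (A zero row of $C$ has $h_i=0$.) On each interval, $\hat\alpha_i+h_i(t)$ is then approximated by maxima and minima of $m^{O(1)}$ monomials.

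Two different monomials agree at no more than one point. Cutting at all such points, for all $i$, gives $m^{O(1)}$ intervals on each of which every approximating function is a single monomial. Use this monomial as the component of $d^\circ$ belonging to $\alpha_i$, and its reciprocal for $\beta_i$.

A centered scale is within a factor $4/3$ of its witness. By Lemma 7 the hypothesis of Lemma 6 therefore holds on each interval, with

$$\Lambda=O(\log2m\kappa)\ \text{ in case (i)},\qquad\Lambda=O(m\log2m\Delta+\log\kappa)\ \text{ in case (ii)}.$$

So the algorithm stops after $m^{O(1)}\Lambda$ passes. Lemma 4 bounds their cost and the lengths of the numbers, and Lemma 5 shows that the output is exact. ∎

We return to free boundary problems. Consider the form $\int(\nabla w^Ta\nabla v+cvw)\,dx$ on a connected polyhedral domain in $R^D$, with Dirichlet conditions on at least one boundary facet. Discretize it by Lagrange elements of fixed degree on a conforming, shape regular simplicial mesh. Suppose that on each element $E$

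$$\xi^Ta(x)\xi\ge a_E\|\xi\|^2\ \text{ for all }\xi,\qquad\|a(x)\|\le\chi a_E,\qquad c_E\le c(x)\le\chi c_E ,$$

with arbitrary numbers $a_E>0$ and $c_E\ge0$. The tensor $a$ need not be symmetric.

**Corollary.** *Impose $m-n$ consistent linear constraints, each on at most two nodal values, such as lower and upper obstacles or bounds on differences. If the discrete data are rational, the discrete variational inequality is solved exactly in $m^{O(1)}\log2\chi$ operations. The implied constant depends only on $D$, the degree and the shape regularity.*

*Proof.* As in [3], we compare element by element. Let $h_E$ be the diameter of $E$. By scaling to a reference element, $\int_E\|\nabla v\|^2$ is equivalent to $h_E^{D-2}\sum(v_i-v_j)^2$, and $\int_Ev^2$ is equivalent to $h_E^D\sum v_i^2$, where the sums run over the nodes of $E$. Multiplying by $a_E$ and $c_E$ and adding gives the quadratic form of a Stieltjes matrix. The stiffness matrix is $O(\chi)$-equivalent to a multiple of it. It is in particular positive definite, so a solution exists, and Theorem 2(i) applies. ∎

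**Remark 1.** Removing all dependence on $\kappa$ would give a strongly polynomial algorithm for linear programming. Indeed, every symmetric positive definite matrix is equivalent to a multiple of $I$. Problem (2) for such matrices includes finding the point of least norm in a simplex, and linear programming reduces to that problem [19].

**Remark 2.** The polynomial in Theorem 2 has high degree, and we make no claim that Algorithm SDM is efficient in practice.

**Remark 3.** Zhou [1, Remark 2] asked whether Algorithm DM may start from an arbitrary subset of $P$. It may. If $A$ is a Stieltjes matrix and $P_k\subset P$, then $e=u-u^{(k)}$ satisfies $e(Z)\ge0$ and $(Ae)(P_k)=0$, so $e\ge0$. For $i\notin P$ we have $e_i=0$, hence $(Ae)_i\le0$ and $(Au^{(k)}-b)_i\ge0$. Thus DM adds only subscripts of $P$, and Lemma 1(i) justifies its stopping test.
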